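# A Short Proof of the Free Leftovers Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Free Leftovers theorem of Corne and Knowles says that every deterministic, non-revisiting search algorithm outperforms some other algorithm, under some antisymmetric comparative metric, when the results are summed over a space of permutation problems. The search space must have at least three points, and the runs must last at least two evaluations. We prove the theorem from a one-line identity. The proof uses a single explicit metric for all algorithms, reads only the first two fitness values of each run, and needs no auxiliary results. Under the same assumptions, it extends to every problem class that is closed under permutation and contains a non-constant problem. This includes any class defined by its Pareto fronts that contains such a problem. We also show that the two size conditions are necessary, and that the theorem fails for uniform random search.

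## 1 Introduction

The No Free Lunch (NFL) theorem [9] says that all non-revisiting black-box algorithms have the same total score over all problems on a finite search space, provided that each run is scored on its own. Multiobjective optimisers, however, are often scored in pairs, by a *comparative* metric. Corne and Knowles [1] confirmed that NFL holds for multiobjective problems and then showed that it breaks down for such metrics. Their Free Leftovers theorem [1, Theorem 5] gives every deterministic algorithm a companion and a metric under which it has a strict advantage, summed over all permutation problems.

This paper gives a simpler proof of that theorem. The idea is that a deterministic algorithm always starts at the same point. If its companion visits this point *second*, then on every problem the companion repeats the algorithm's first fitness value one step late. A metric that rewards having seen a value first can detect this.

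We assume at least three search points and at least two evaluations. The statement in [1] leaves these conditions implicit, but its proof uses both, and we show that the theorem is false without either.

Section 2 discusses earlier work and section 3 fixes notation. Section 4 recalls the counting argument behind the NFL results of [1]. The new proof is in section 5, and it uses only the definitions of section 3. Section 6 treats other problem spaces, and section 7 concludes.

## 2 About Free Leftovers and Earlier Work

Two lines of work are relevant. The first concerns the problem classes on which NFL holds. After the proofs in [9] and [6], Schumacher, Vose and Whitley [7] showed that these are exactly the classes closed under permutation. Igel and Toussaint [2] treated non-uniform distributions, and Joyce and Herrmann [3] gave a counting proof. Multiobjective versions appear in [1] and in the work of Köppen [4], who also considers a tournament measure of performance.

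The second line concerns two algorithms run on the same problem. Wolpert and Macready [9] showed by a small example that a pair of outcomes can occur while the reversed pair never does. They called this a head-to-head minimax distinction. Corne and Knowles passed from particular pairs of algorithms to a statement about every algorithm. The surveys [5, 8] discuss these phenomena, and we know of no later proof of the Free Leftovers theorem.

The proof in [1] runs as follows. It fixes a reference problem, and makes the companion start at the point which the given algorithm visits second on that problem. The metric is tailored to the resulting pair of runs: it is $1$ on that pair, $-1$ on the reversed pair, and $0$ elsewhere. The remaining work is to exclude a problem that exchanges the two runs. Such a problem is assumed to exist, and its values are deduced step by step. The companion's second move is then chosen so that this problem must repeat a fitness value, contradicting injectivity.

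We take from [1] the idea that the two runs should share a point at different times, with a third point breaking the symmetry. We change two things. The shared point is the given algorithm's *first* point, so the overlap occurs on every problem. The metric tests for this overlap directly. Each comparison can then be evaluated by inspection, so neither a tailored metric nor an argument about exchanging runs is needed. Injectivity is also no longer needed to rule out losses, which is why the proof extends beyond permutation problems.

## 3 Preliminaries and Notation

Let $X$ be a search space of $n$ points and $Y$ a finite set of fitnesses. A *problem* is a function $f:X\to Y$. In the multiobjective case $Y=Y_1\times\dots\times Y_k$, where each $Y_i$ is totally ordered.

A *sample* is a sequence of pairs in $X\times Y$ whose points are distinct. An *algorithm* maps each sample of length less than $n$, including the empty one, to a point not in that sample. As in [1], algorithms are therefore deterministic and never revisit a point. An *enumeration* is an algorithm that visits $X$ in a fixed order.

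Fix a number of evaluations $m$ with $1\le m\le n$. The *trace* $T_a(f)\in Y^m$ is the sequence of the first $m$ fitnesses that algorithm $a$ sees on $f$. A *comparative metric* is a function $\Psi:Y^m\times Y^m\to\mathbb R$. It is *well-behaved* if $\Psi(v,w)=-\Psi(w,v)$ for all $v,w$, which also gives $\Psi(v,v)=0$. The result of comparing $a$ with $b$ on $f$ is

$$E(a,b,f,m,\Psi)=\Psi\big(T_a(f),T_b(f)\big),$$

and positive values favour $a$.

The *permutation space* $\Pi$ is the set of injective problems, where we assume $|Y|\ge n$. When $|Y|=n$ these are the bijections. A set $F$ of problems is *closed under permutation* (c.u.p.) if $f\circ\pi\in F$ for every $f\in F$ and every permutation $\pi$ of $X$. In particular, $\Pi$ is c.u.p. We write $[P]$ for $1$ if the statement $P$ is true and $0$ otherwise.

## 4 No Free Lunch on Multiobjective Problem Spaces

The following result is known [7], and the counting argument is standard (compare [3]). We include it because it gives all the NFL theorems of [1] at once, and because two remarks in section 6 use it.

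**Theorem 1.** If $F$ is c.u.p. and $y\in Y^m$, then the number of $f\in F$ with $T_a(f)=y$ is the same for every algorithm $a$.

**Proof of Theorem 1:** Answer the successive queries of $a$ with $y_1,y_2,\dots$, and let $x_1,\dots,x_m$ be the distinct points it asks for. By induction on the step, $T_a(f)=y$ exactly when $f(x_i)=y_i$ for all $i$. Define $x'_1,\dots,x'_m$ in the same way for another algorithm $b$, and choose a permutation $\pi$ with $\pi(x'_i)=x_i$ for all $i$. Then $f\mapsto f\circ\pi$ is a bijection of $F$, and $T_a(f)=y$ exactly when $T_b(f\circ\pi)=y$. ∎

The set of all multiobjective problems is c.u.p. The Pareto front of $f$, that is, the set of non-dominated vectors in $f(X)$, depends only on $f(X)$. Hence the problems with a given front, or with a front in a given family, also form a c.u.p. set. This gives Theorems 1, 3 and 4 of [1].

## 5 Comparative Metrics

For $m\ge2$, define

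$$\Psi^*(v,w)=[v_1=w_2]-[v_2=w_1]. \tag{1}$$

A run thus scores a point when its opening value is the other run's second value. Exchanging $v$ and $w$ exchanges the two brackets, so $\Psi^*$ is well-behaved.

**Theorem 2 (Free Leftovers in Permutation Spaces).** Let $n\ge3$ and $2\le m\le n$. For every algorithm $a$ there is an algorithm $b$ such that

$$\sum_{f\in\Pi}E(a,b,f,m,\Psi^*)>0 .$$

**Proof of Theorem 2:** Let $p$ be the first point that $a$ visits, which is the same on every problem, and let $r(f)$ be the second point it visits on $f$. Fix $g\in\Pi$, choose a point $q\notin\{p,r(g)\}$, and let $b$ be an enumeration beginning $q,p$. On any problem $f$,

$$T_a(f)=\big(f(p),\,f(r(f)),\dots\big),\qquad T_b(f)=\big(f(q),\,f(p),\dots\big),$$

and so

$$E(a,b,f,m,\Psi^*)=1-\big[f(r(f))=f(q)\big]. \tag{2}$$

This is never negative, and it equals $1$ at $f=g$ because $g$ is injective. ∎

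Theorem 2 gives [1, Theorem 5] with a stronger order of quantifiers, since the metric is chosen before the algorithm.

Equation (2) also gives the size of the advantage. On $\Pi$, algorithm $a$ ties when $r(f)=q$ and wins otherwise. If we choose $q$ to be the least frequent value of $r(f)$ among the $n-1$ points other than $p$, then $a$ wins on at least a fraction $(n-2)/(n-1)$ of $\Pi$ and never loses.

Table 1 illustrates the proof for $X=Y=\{1,2,3\}$ and $m=2$. Algorithm $a$ starts at point 1. It moves to point 2 if it sees fitness 1, and to point 3 otherwise. Taking $g$ to be the identity gives $q=3$.

**Table 1:** The two algorithms produce the same six traces, as NFL requires, but the comparison favours $a$.

| $f(1)f(2)f(3)$ | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $T_a(f)$ | 12 | 13 | 23 | 21 | 32 | 31 |
| $T_b(f)$ | 31 | 21 | 32 | 12 | 23 | 13 |
| $\Psi^*$ | 1 | 1 | 0 | 0 | 0 | 0 |

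## 6 Free Leftovers on Other Problem Spaces

Injectivity was used above only to find one problem on which $a$ wins. A much weaker assumption is enough, and it leads to an exact criterion.

**Theorem 3.** Let $F$ be c.u.p. and $1\le m\le n$.

(i) If $n\ge3$, $m\ge2$ and $F$ contains a non-constant problem, then for every algorithm $a$ there is an algorithm $b$ with $\sum_{f\in F}E(a,b,f,m,\Psi^*)>0$.

(ii) Otherwise, $\sum_{f\in F}E(a,b,f,m,\Psi)=0$ for all algorithms $a,b$ and all well-behaved $\Psi$.

**Proof of Theorem 3:** (i) Define $p$ and $r$ as before. Since $n\ge3$, we can permute a non-constant member of $F$ so that two of its distinct values lie at points other than $p$. Call the result $g$. Then some $q\ne p$ has $g(q)\ne g(r(g))$. For an enumeration $b$ beginning $q,p$, equation (2) shows that every term is non-negative and that the term at $g$ is $1$.

(ii) If every problem in $F$ is constant, the two traces always coincide. If $m=1$ or $n\le2$, the first point of an algorithm determines all $m$ points that it visits. Let $\sigma$ be the transposition of the first points of $a$ and $b$, or the identity if these points coincide. Then $T_a(f\circ\sigma)=T_b(f)$ and $T_b(f\circ\sigma)=T_a(f)$. The bijection $f\mapsto f\circ\sigma$ of $F$ therefore negates every term, and the sum is zero. ∎

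For $n\ge3$ and $m\ge2$, part (i) applies to the set of all problems when $|Y|\ge2$. It also applies to each Pareto-front class of section 4 that contains a non-constant problem. Part (ii), with $F=\Pi$, shows that both size conditions in Theorem 2 are necessary. We close with two remarks on scope.

**Determinism cannot be dropped.** Let $a$ enumerate $X$ in a uniformly random order. Then its expected total against any algorithm $b$ is zero, for every c.u.p. set and every well-behaved metric. To see this, split the set into orbits $\{h\circ\pi\}$, where $\pi$ ranges over the permutations of $X$, and draw $f$ uniformly from one orbit. The trace of $a$ has the same distribution for every $f$ in the orbit, so it is independent of the trace of $b$. By Theorem 1, applied to each possible order of $a$, the two traces have the same distribution. An antisymmetric function of two independent, identically distributed variables has mean zero. By averaging, the same holds if $b$ is randomised independently of $a$.

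**The metric can be made to respect dominance.** Like the metric in [1], $\Psi^*$ does not measure solution quality, but it can be combined with a measure that does. Let $\Phi(v)$ be the number of vectors in $Y$ weakly dominated by some entry of $v$, a discrete hypervolume, and put

$$\Psi'(v,w)=\Phi(v)-\Phi(w)+\tfrac12\Psi^*(v,w).$$

This metric is well-behaved. Suppose that every entry of $w$ is weakly dominated by an entry of $v$, but not conversely. Then $\Phi(v)\ge\Phi(w)+1$, and so $\Psi'(v,w)>0$. By Theorem 1 the $\Phi$ terms cancel over any c.u.p. set, so Theorems 2 and 3(i) hold for $\Psi'$ as well.

The advantage still comes entirely from the order of evaluations. Some dependence on order is unavoidable in a theorem that covers $m=n$, because the two traces are then rearrangements of each other.

## 7 Concluding Summary

The Free Leftovers theorem follows from one observation: a companion that visits the given algorithm's starting point second can never win under metric (1). One problem on which the algorithm wins then makes the total positive. For deterministic algorithms on a c.u.p. class, leftovers exist exactly when there are at least three points, at least two evaluations and a non-constant problem. We have not settled the question, raised in [1], of which families of comparative metrics show such an asymmetry.
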